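\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\begin{document}
\large
\centerline{\Large STURM'S OSCILLATION THEOREM}
\smallskip
\centerline{\Large FOR THE 1D HIGH ORDER FINITE ELEMENT METHOD}
\medskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{abstract}
We prove that the $m$th eigenfunction of the 1D finite element method with continuous elements of arbitrary orders and exactly integrated matrices has exactly $m-1$ zeros, for every $m$.
For the equation $-u''=\lambda u$ the mesh is arbitrary.
For a Sturm--Liouville equation with piecewise Lipschitz leading coefficient and weight and a bounded non-negative potential, we impose an explicit mesh condition independent of $m$ and of the orders.
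The key point is a test function with a pole at a supposed double zero.
As a consequence, the first eigenfunction of the tensor product Dirichlet Laplacian on a parallelepiped is positive for all orders.
Related classical properties fail already for $-u''=\lambda u$ on uniform meshes: Sturm's bound for linear combinations (for orders $n\geq4$, $n\equiv0,1\pmod 4$, on fine meshes), the interlacing of zeros (for all large $n$), and the zero count itself under the Gauss--Lobatto mass lumping (for $n=8$).
\end{abstract}
\smallskip\textbf{Key words.} High order finite element method, eigenfunctions, Sturm oscillation theorem, nodal domains, mass lumping.
\medskip\par
\textbf{AMS subject classifications.} 65L60, 65L15, 65N25, 34C10.

\section{Introduction}

We prove Sturm's oscillation theorem for the 1D finite element method (FEM) with continuous elements of arbitrary orders and exactly integrated matrices.
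It states that the $m$th FEM eigenfunction, regarded as a piecewise polynomial, has exactly $m-1$ zeros and changes sign at each of them.
For $-u''=\lambda u$ the mesh is arbitrary, and for variable coefficients we need only condition \eqref{eq:cond} below, which involves neither $m$ nor the orders.
The theorem thus covers the upper part of the FEM spectrum, on which the convergence theory gives no information.

The question comes from the fast Poisson solver of A. Zlotnik and I. Zlotnik \cite{ZZ16,ZZ17}.
On a uniform mesh of $K$ elements of order $n$, it uses eigenvectors $s_k^{(l)}$ whose values $\sin\frac{\pi kj}{K}$ at the mesh nodes are the same for all $l$.
We show that $l$ can be read off from the number of zeros.
The solver also relies on the simplicity of two element spectra, which is checked there by computation for $n\leq9$ and $n\leq21$ respectively; we obtain it for all $n$ along the way.

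For linear elements the theorem is classical and belongs to the theory of oscillation matrices \cite{GK02,G04}; nodal domains for linear elements in 2D and 3D are studied in \cite{GZ02}.
For high orders even the FEM Green function can change sign \cite{VS07}.
Recent discrete results treat a cubic spline eigenbasis \cite{HLTY26} and block Jacobi matrices, where symplectic indices replace the zeros \cite{BFS26}.
For constant coefficients and high orders, much is known about the eigenvalues \cite{A04,CCW05,DB16}, and we do not claim their simplicity as new in that case.
The closest argument is that of Bernkopf, Sauter, Torres and Veit \cite[Theorem 3.1]{BSTV21}.
They use the Morawetz test function $(1+x)v'$ to show that a FEM solution of the 1D Helmholtz equation cannot have zero value and zero flux at a mesh node.
Our main step is to reach the points inside an element by a multiplier with a pole.
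We know of no earlier zero count for the FEM eigenfunctions of arbitrary order.

The theory of oscillation kernels gives the zero count together with the interlacing of zeros and Sturm's bound for linear combinations \cite{GK02,BH20}.
For the high order FEM we prove that both of these companions can fail, the first one for all large $n$ and the second one for $n\geq4$, $n\equiv0,1\pmod4$, on fine meshes.
So that theory cannot yield our theorem.
The exact mass matrix matters too, since the count fails for the spectral elements of order $8$.

\section{Zeros of the eigenfunctions}

\smallskip\par 1. We start from the Sturm--Liouville equation
\begin{gather}
 -(au')'+qu=\lambda\rho u\ \ \text{on}\ \ [0,X].
\label{eq:sl}
\end{gather}
At each end we pose either the Dirichlet condition or the Robin one, $(au')(0)=\gamma_0u(0)$ or $(au')(X)=-\gamma_1u(X)$, with $\gamma_0,\gamma_1\geq0$.
At a Dirichlet end we put the corresponding $\gamma_i$ equal to $0$.

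Take any mesh $0=x_0<\ldots<x_K=X$ with the elements $\sigma_j=[x_{j-1},x_j]$, the steps $h_j=x_j-x_{j-1}$ and any orders $n_j\geq1$, $j=\overline{1,K}$.
The coefficients $a$ and $\rho$ are positive and Lipschitz on each $\sigma_j$, with arbitrary jumps at the nodes, and $q\in L^\infty(0,X)$, $q\geq0$.
Our mesh condition is
\begin{gather}
 h_j\|a'\|_{L^\infty(\sigma_j)}+h_j^2\|q\|_{L^\infty(\sigma_j)}\leq\min\nolimits_{\sigma_j}a,\ \ \
 h_j|\rho'|\leq\rho\ \ \text{a.e. on}\ \sigma_j,\ \ \ j=\overline{1,K}.
\label{eq:cond}
\end{gather}
It holds automatically if $q=0$ and $a,\rho$ are constant on each element.
For given coefficients, it holds on all sufficiently fine meshes whose nodes include the jumps.

Let $\mathcal{P}_n$ be the polynomials of degree at most $n$, and let $H$ consist of the functions $\varphi\in C[0,X]$ with $\varphi|_{\sigma_j}\in\mathcal{P}_{n_j}$ for all $j$.
Let $H_D$ be its subspace of functions vanishing at the Dirichlet ends, and $M=\dim H_D\geq1$.
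Put
\[
 B_j^\lambda(v,\varphi)=\int\nolimits_{\sigma_j}(av'\varphi'+qv\varphi-\lambda\rho v\varphi)\,dx,\ \ \
 B^\lambda(v,\varphi)=\sum\nolimits_{j=1}^KB_j^\lambda(v,\varphi)+\gamma_0v(0)\varphi(0).
\]
The FEM eigenvalue problem is to find $v\in H_D$, $v\not\equiv0$, such that
\begin{gather}
 B^\lambda(v,\varphi)+\gamma_1v(X)\varphi(X)=0\ \ \text{for all}\ \ \varphi\in H_D.
\label{eq:fem}
\end{gather}
We denote its eigenvalues by $0\leq\lambda_1\leq\ldots\leq\lambda_M$ and its eigenfunctions by $\psi_1,\ldots,\psi_M$.

We call $v\in\mathcal{P}_{n_j}$ \textit{a local solution} on $\sigma_j$ if $B_j^\lambda(v,\varphi)=0$ for all $\varphi\in\mathcal{P}_{n_j}$ vanishing at both ends of $\sigma_j$.
Its \textit{fluxes} $F_j^\pm$ are then defined by the identity
\begin{gather}
 B_j^\lambda(v,\varphi)=F_j^+\varphi(x_j)-F_j^-\varphi(x_{j-1})\ \ \text{for all}\ \ \varphi\in\mathcal{P}_{n_j}.
\label{eq:flux}
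\end{gather}
We call $v\in H$ \textit{a discrete solution} if it is a local solution on every element and $F_j^+=F_{j+1}^-$ for $j=\overline{1,K-1}$.
A zero of $v\in H$ is \textit{regular} if the one-sided derivatives of $v$ there are non-zero and, for a zero in $(0,X)$, have the same sign.

\begin{lemma}
\label{lem:key}
Let condition \eqref{eq:cond} hold and $\lambda\geq0$.
\par 1. Let $v\not\equiv0$ be a local solution on $\sigma_j$ and $v(z)=0$ for some $z\in\sigma_j$.
Then $v'(z)\neq0$.
Moreover, $F_j^-v'(z)>0$ if $z=x_{j-1}$, and $F_j^+v'(z)>0$ if $z=x_j$.
\par 2. A discrete solution $v\not\equiv0$ vanishes identically on no element, and all its zeros in $[0,X]$ are regular.
\end{lemma}
\begin{proof}
1. After an affine change of variable we can assume that $\sigma_j=[0,1]$ and \eqref{eq:cond} holds with $h_j=1$; we omit the index $j$.
Introduce the functions
\[
 \mu(x)=\frac{x(1-x)}{x-z},\ \ \ w(x)=-\mu'(x)=1+\frac{z(1-z)}{(x-z)^2}\geq1.
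\]
Here $\mu=1-x$ for $z=0$ and $\mu=-x$ for $z=1$.
For $z<x<1$ we have
\[
 \frac{w}{|\mu|}=\frac{1}{1-x}+\frac{1}{x-z}-\frac1x\geq\frac{1}{1-x}>1,
\]
and the case $0<x<z$ is symmetric.
Thus $|\mu|<w$ a.e. on $[0,1]$.

Suppose that either $z\in\{0,1\}$, or $0<z<1$ and $v'(z)=0$.
In both cases $\varphi:=\mu v'$ belongs to $\mathcal{P}_n$.
Also $\mu(v')^2$ and $\mu v^2$ are polynomials, and the latter vanishes at $0$ and $1$.
We use the formulas
\[
 2v'\varphi'=\bigl(\mu(v')^2\bigr)'-w(v')^2,\ \ \ 2v\varphi=(\mu v^2)'+wv^2
\]
and integrate by parts to get
\begin{gather}
 2B^\lambda(v,\varphi)=a\mu(v')^2\big|_0^1-E,
\label{eq:rellich}\\
 E:=\int\nolimits_0^1\bigl[(aw+a'\mu)(v')^2+\lambda(\rho w-\rho'\mu)v^2-2q\mu vv'\bigr]\,dx.
\nonumber
\end{gather}

Let us check that $E>0$.
Since $v$ has a zero, it is not constant, so that
\[
 0<I_1:=\int\nolimits_0^1|\mu|(v')^2\,dx<I:=\int\nolimits_0^1w(v')^2\,dx<\infty.
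\]
Next, $v^2(x)\leq|x-z|\,I$, whence $\int_0^1|\mu|v^2\,dx\leq I\int_0^1x(1-x)\,dx=I/6$.
Therefore $2\int_0^1|\mu vv'|\,dx\leq2\sqrt{II_1/6}\leq\sqrt{II_1}$.
By \eqref{eq:cond} the term with $\lambda$ in $E$ is non-negative, and
\[
 E\geq I\min a-\|a'\|_{L^\infty}I_1-\|q\|_{L^\infty}\sqrt{II_1}\geq\bigl(I-\sqrt{II_1}\bigr)\min a>0.
\]

If $0<z<1$, then $\mu$ and $\varphi$ vanish at both ends, and \eqref{eq:rellich} gives $E=0$.
This contradiction proves that $v'(z)\neq0$.
If $z=0$ or $z=1$, then \eqref{eq:flux} and \eqref{eq:rellich} give respectively
\[
 2F^-v'(0)=a(0)(v'(0))^2+E>0,\ \ \ 2F^+v'(1)=a(1)(v'(1))^2+E>0.
\]

2. Suppose that $v\equiv0$ on an element.
On an adjacent element, its value and flux at the common node are zero, so $v\equiv0$ there too by Item 1.
Hence $v\equiv0$ on $[0,X]$, which is excluded.
So Item 1 applies on every element.
If $v(x_j)=0$ for some $0<j<K$, then both one-sided derivatives have the sign of $F_j^+=F_{j+1}^-$.
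\end{proof}

\smallskip\par 2. The next theorem is our main result.
\begin{theorem}
\label{th:sturm}
Let condition \eqref{eq:cond} hold, the orders $n_j\geq1$ being arbitrary.
\par 1. All the eigenvalues of problem \eqref{eq:fem} are simple.
\par 2. For every $m=\overline{1,M}$, the eigenfunction $\psi_m$ has exactly $m-1$ zeros in $(0,X)$, and it changes sign at each of them.
All its zeros in $[0,X]$ are regular.
\end{theorem}
\begin{proof}
With Lemma \ref{lem:key} at hand, we can follow the classical continuation in $\lambda$, see for example \cite{S05}.

(a) Let $H_1$ consist of those $v\in H$ that vanish at $x=0$ if this is a Dirichlet end, and let $H_0=\{v\in H_1:\,v(X)=0\}$.
For $\lambda\geq0$ we consider the problem
\begin{gather}
 v\in H_1,\ \ \ B^\lambda(v,\varphi)=0\ \ \text{for all}\ \ \varphi\in H_0.
\label{eq:shoot}
\end{gather}
By \eqref{eq:flux}, its solutions are the discrete solutions with $v(0)=0$ in the Dirichlet case and with $F_1^-=\gamma_0v(0)$ in the Robin case.
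They satisfy
\begin{gather}
 B^\lambda(v,\varphi)=F_K^+\varphi(X)\ \ \text{for all}\ \ \varphi\in H_1.
\label{eq:green}
\end{gather}
Put $\ell(v)=v'(0)$ in the Dirichlet case and $\ell(v)=v(0)$ in the Robin case.
By Lemma \ref{lem:key}, a solution with $\ell(v)=0$ is trivial.
Since $\dim H_1=\dim H_0+1$, problem \eqref{eq:shoot} together with $\ell(v)=1$ is a non-degenerate square linear system.
Its solution $v_\lambda$ is smooth in $\lambda\geq0$.
Any eigenfunction of \eqref{eq:fem} solves \eqref{eq:shoot} and so is proportional to $v_\lambda$.
This proves Item 1 and the regularity of the zeros.

(b) Let $Z(\lambda)$ be the number of zeros of $v_\lambda$ in $(0,X)$.
A small perturbation in $H$ is uniformly small together with its derivative on each element.
Hence every zero of $v_\lambda$ has a neighbourhood where all the close functions in $H$ are strictly monotone, and outside these neighbourhoods they do not vanish.
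So an interior zero persists as exactly one zero.
No new zero appears near $x=0$, since either all $v_\lambda$ vanish there or none does.
Thus $Z$ is locally constant wherever $v_\lambda(X)\neq0$.

The equality $v_\lambda(X)=0$ holds exactly at the eigenvalues $0<\lambda_1^D<\lambda_2^D<\ldots$ of the problem with the Dirichlet condition at $X$.
Let $\lambda=\lambda_m^D$, $v=v_\lambda\in H_0$ and $\dot v=\partial_\lambda v_\lambda\in H_1$.
We differentiate \eqref{eq:shoot} in $\lambda$, then take $\varphi=v$ and apply \eqref{eq:green}:
\[
 F_K^+\dot v(X)=B^\lambda(v,\dot v)=B^\lambda(\dot v,v)=\int\nolimits_0^X\rho v^2\,dx>0.
\]
By Lemma \ref{lem:key}, $\dot v(X)$ has the sign of $v'(X)$.
Therefore, for $\lambda$ close to $\lambda_m^D$, the function $v_\lambda$ has exactly one zero in a small interval $(X-\varepsilon,X)$ if $\lambda>\lambda_m^D$, and none otherwise.
Consequently
\begin{gather}
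 Z(\lambda)=Z(0)+\#\{m:\ \lambda_m^D<\lambda\}.
\label{eq:count}
\end{gather}

(c) To find $Z(0)$, we replace $a$ on each $\sigma_j$ by $(1-t)\min_{\sigma_j}a+ta$ and $q$ by $tq$, where $0\leq t\leq1$.
Condition \eqref{eq:cond} is preserved, so $v_0$ depends continuously on $t$ and has only regular zeros.
Also $v_0(X)\neq0$ for all $t$, since the form $B^0$ is positive definite on $H_0$.
By the argument in (b), $Z(0)$ does not depend on $t$.
For $t=0$, the function $v_0$ is piecewise linear with $av_0'=\mathrm{const}\geq0$, and it is positive on $(0,X]$.
Hence $Z(0)=0$, and \eqref{eq:count} proves Item 2 for the Dirichlet condition at $X$.

(d) For the Robin condition at $X$, an eigenfunction satisfies $F_K^++\gamma_1v(X)=0$.
Then $v(X)\neq0$ by Lemma \ref{lem:key}, so $\lambda_m$ differs from all $\lambda_i^D$.
Since $H_0$ has codimension one in $H_D=H_1$, the min-max principle gives $\lambda_{m-1}^D<\lambda_m<\lambda_m^D$, the left inequality being omitted for $m=1$ and the right one for $m=M$.
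Formula \eqref{eq:count} yields $Z(\lambda_m)=m-1$.
\end{proof}

The constants in \eqref{eq:cond} are not claimed to be optimal, but some condition is needed.
Take one cubic element $[-1,1]$ with the Dirichlet conditions, $a=1$, $q=0$ and $\rho=x^{10}+\varepsilon$.
By symmetry the eigenfunctions are $x(1-x^2)$ and $1-x^2$.
The ratio of their eigenvalues tends to $\frac35\cdot\frac{17}{11}<1$ as $\varepsilon\to+0$, so for small $\varepsilon$ the first eigenfunction changes sign.

\smallskip\par 3. Now we turn to the setting of \cite{ZZ16,ZZ17}:
\begin{gather}
 a=\rho=1,\ \ q=0,\ \ u(0)=u(X)=0,\ \ h_j=h=X/K,\ \ n_j=n\geq2.
\label{eq:unif}
\end{gather}
We map each element onto $\sigma_0=[-1,1]$ and use the scaled parameter $\nu=h^2\lambda/4$.
Let $S_n$ and $\tilde S_n$ be the FEM spectra on the single element $\sigma_0$ with the Neumann and the Dirichlet conditions respectively.
Let $e^{(1)},\ldots,e^{(n-1)}$ be the Dirichlet eigenfunctions in increasing order of the eigenvalues.
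Successive odd reflections in the mesh nodes turn $e^{(l)}$ into an eigenfunction $s_0^{(l)}$ of \eqref{eq:fem}.

We recall the description of the other eigenfunctions \cite[Theorem 3.1 and its proof]{ZZ17}.
It is proved there under the assumption
\par (A) \textit{the eigenvalues in $S_n$ and in $\tilde S_n$ are simple, and $S_n\cap\tilde S_n=\emptyset$.}
\par\noindent For $\nu\notin\tilde S_n$, a local solution is determined by its end values.
For each $k=\overline{1,K-1}$ there are exactly $n$ values $\nu_k^{(1)}<\ldots<\nu_k^{(n)}$ outside $\tilde S_n$ for which the equalities $F_j^+=F_{j+1}^-$ reduce to
\begin{gather}
 v(x_{j-1})-2\cos\frac{\pi k}{K}\,v(x_j)+v(x_{j+1})=0,\ \ j=\overline{1,K-1}.
\label{eq:three}
\end{gather}
They are the remaining scaled eigenvalues, and their eigenfunctions satisfy $s_k^{(l)}(x_j)=\sin\frac{\pi kj}{K}$.

We also need the standard representation of local solutions through the Legendre polynomials $P_k$, cf. \cite{A04,CCW05}.
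For $\nu>0$ put
\begin{gather}
 z_k=\sum\nolimits_{i\geq0}(-\nu)^{-i}P_{k+1}^{(2i+1)},\ \ \text{so that}\ \ z_k''+\nu z_k=\nu P_{k+1}'.
\label{eq:z}
\end{gather}
This is a polynomial of degree $k$ and of the same parity as $k$.
For $k=n-1,n$ and $\varphi\in\mathcal{P}_n$, integration by parts and the orthogonality of $P_{k+1}$ to $\varphi'$ give
\begin{gather}
 \int\nolimits_{\sigma_0}(z_k'\varphi'-\nu z_k\varphi)\,dx=(z_k'-\nu P_{k+1})\varphi\big|_{-1}^1.
\label{eq:zflux}
\end{gather}
Thus $z_{n-1}$ and $z_n$ are local solutions, with the fluxes $F^+(z_k)=z_k'(1)-\nu$.
They span all the local solutions, since by Lemma \ref{lem:key} a local solution is determined by its value and flux at one end.

\begin{theorem}
\label{th:unif}
Consider case \eqref{eq:unif} with any $n\geq2$ and $K\geq1$.
\par 1. Assumption \textup{(A)} holds. The function $e^{(l)}$ is even for odd $l$ and odd for even $l$.
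\par 2. The function $s_k^{(l)}$ is the $m$th eigenfunction and has exactly $m-1$ zeros in $(0,X)$, where
\[
 m=\begin{cases}
 lK&\text{for}\ k=0,\\
 (l-1)K+k&\text{for}\ k\geq1\ \text{and odd}\ l,\\
 lK-k&\text{for}\ k\geq1\ \text{and even}\ l.
 \end{cases}
\]
\end{theorem}
\begin{proof}
1. The simplicity follows from Theorem \ref{th:sturm} for one element.
So each eigenfunction on $\sigma_0$ is even or odd, and for $\nu>0$ it is proportional to $z_{n-1}$ or $z_n$.
The parity of $e^{(l)}$ is fixed by the fact that it has $l-1$ zeros in $(-1,1)$, all simple.

We add identities \eqref{eq:zflux} for $k=n$, $\varphi=z_{n-1}'$ and for $k=n-1$, $\varphi=z_n'$.
The left-hand side becomes $(z_n'z_{n-1}'-\nu z_nz_{n-1})|_{-1}^1$.
All the functions evaluated at $\pm1$ are odd, and we find
\[
 F^+(z_n)F^+(z_{n-1})+\nu z_n(1)z_{n-1}(1)=\nu^2.
\]
If $\nu\in\tilde S_n$, then $\nu>0$ and $z_n(1)z_{n-1}(1)=0$.
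Hence both fluxes are non-zero, and $\nu\notin S_n$.

2. The function $s_0^{(l)}$ has $l-1$ zeros inside each element and $K-1$ zeros at the interior nodes, so $m=lK$.

Let $k\geq1$ and $\nu=\nu_k^{(l)}$.
By \eqref{eq:three} there is a complex discrete solution $V$ with $V(x_j)=e^{i\pi kj/K}$.
It satisfies $\mathrm{Im}\,V=s_k^{(l)}$ and $V(x+h)=e^{i\pi k/K}V(x)$.
By Lemma \ref{lem:key}, any non-trivial real combination of $\mathrm{Re}\,V$ and $\mathrm{Im}\,V$ has only regular zeros.
Therefore the Wronskian $\mathrm{Im}(\overline{V}V')$ does not vanish and has the same sign on both sides of each node.
So $V\neq0$, and the continuous branch of $\arg V$ is strictly monotone.
Its increment $\Theta$ is the same on all the elements, and $\Theta\equiv\pi k/K\pmod{2\pi}$.
Hence $s_k^{(l)}$ has $K|\Theta|/\pi-1$ zeros in $(0,X)$, and Theorem \ref{th:sturm} gives $m\equiv\pm k\pmod{2K}$.
There are exactly $n$ such numbers $m$ between $1$ and $M=nK-1$, namely those listed.
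They have to correspond to $\nu_k^{(1)},\ldots,\nu_k^{(n)}$ in increasing order.
\end{proof}

Thus $s_k^{(l)}$ has as many zeros as the exact eigenfunction $\sin(\pi mx/X)$, and the two functions agree up to sign at the mesh nodes.

\smallskip\par 4. Next let $\Omega=(0,X_1)\times\ldots\times(0,X_N)$.
We discretize the Dirichlet Laplacian in $\Omega$ in a tensor product of $N$ spaces $H_D$, each with its own arbitrary mesh and orders.
Let $\{\lambda_{i,m},\psi_{i,m}\}$ be the 1D eigenpairs in the $i$th variable.
The products $\Psi_{\mathbf m}=\psi_{1,m_1}\otimes\ldots\otimes\psi_{N,m_N}$ form an eigenbasis, with the eigenvalues $\Lambda_{\mathbf m}=\lambda_{1,m_1}+\ldots+\lambda_{N,m_N}$.
A nodal domain of a function is a connected component of the set where it does not vanish.

\begin{corollary}
\label{cor:box}
1. The function $\Psi_{\mathbf m}$ has exactly $m_1\ldots m_N$ nodal domains, and at least $m_1\ldots m_N-1$ eigenvalues are less than $\Lambda_{\mathbf m}$.
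In particular, the first eigenvalue is simple with an eigenfunction positive in $\Omega$, and Courant's bound (at most $r$ nodal domains for the $r$th eigenfunction) holds for every simple eigenvalue.
\par 2. There is $t_0>0$, depending only on the FEM space, with the following property.
The semidiscrete FEM solution of the homogeneous heat equation, started from the $L^2$-projection of any non-zero $u_0\in L^2(\Omega)$, $u_0\geq0$, is positive in $\Omega$ for all $t\geq t_0$.
\end{corollary}
\begin{proof}
1. By Theorem \ref{th:sturm} the nodal domains are $m_1\ldots m_N$ parallelepipeds.
Also $\Lambda_{\mathbf m'}<\Lambda_{\mathbf m}$ if $\mathbf m'\neq\mathbf m$ and $m_i'\leq m_i$ for all $i$.

2. We apply the usual argument for eventual positivity, cf. \cite{AG20}.
The kernel of the solution operator is a product of the 1D kernels $\sum_me^{-\lambda_mt}\psi_m(x)\psi_m(y)$, with $L^2$-normalized $\psi_m$.
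Since $\psi_1>0$ inside the interval and its derivatives at the ends are non-zero, we have $|\psi_m|\leq C\psi_1$ for all $m$.
So the 1D kernel is not less than
$e^{-\lambda_1t}\psi_1(x)\psi_1(y)\bigl(1-C^2\sum_{m\geq2}e^{-(\lambda_m-\lambda_1)t}\bigr)$, which is positive for large $t$.
\end{proof}

\smallskip\par 5. Finally we show how far the analogy with the differential problem goes.
For that problem, a non-trivial combination of the first $m$ eigenfunctions has at most $m-1$ zeros, and the zeros of consecutive eigenfunctions interlace, see \cite{BH20}.
In particular, the smallest zero in $(0,X)$ decreases as $m$ grows.

\begin{theorem}
\label{th:fail}
Consider case \eqref{eq:unif}.
\par 1. Let $n\geq4$, $n\equiv0$ or $1\pmod4$, and let $K$ be sufficiently large depending on $n$.
Then some combination of $\psi_1$ and $\psi_2$ changes sign at least twice.
In the square $(0,X)^2$, the eigenfunction $\psi_2(x)\psi_1(y)-\psi_1(x)\psi_2(y)$ belongs to the second eigenvalue and has at least four nodal domains.
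\par 2. There is $n_0$ such that, for any $n\geq n_0$ and $K\geq1$, the zeros of some two consecutive eigenfunctions do not interlace.
Namely, for some $m\geq2$, the smallest zero of $\psi_{m+1}$ in $(0,X)$ is greater than that of $\psi_m$.
\par 3. Let $n=8$, and let the mass matrix be computed by the Gauss--Lobatto rule with $n+1$ nodes on each element.
Then, for any $K\geq1$, there is $m$ such that an $m$th eigenfunction changes sign at least $m$ times.
\end{theorem}
\begin{proof}
1. Consider the local solution $v=z_{n-1}(1)z_n-z_n(1)z_{n-1}$, which vanishes at $x=1$.
By \eqref{eq:z}, as $\nu\to+0$ we have, coefficientwise,
\[
 z_k=(2k+1)!!\,(-\nu)^{-[k/2]}\bigl(x^{k-2[k/2]}+O(\nu)\bigr).
\]
Hence $v'(1)=(2n-1)!!\,(2n+1)!!\,\nu^{1-n}(1+O(\nu))$.
Also by \eqref{eq:z},
\[
 v''(1)=\nu\,\frac{n+1}{2}\,\bigl[(n+2)z_{n-1}(1)-nz_n(1)\bigr].
\]
For even $n$, the second term in the brackets dominates.
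For odd $n$, the two terms have the same order, and $n+2-n(2n+1)=2(1-n^2)<0$.
In both cases
\begin{gather}
 v''(1)/v'(1)=-(-1)^{[n/2]}c_n\nu^{\,n-[n/2]}(1+O(\nu))\ \ \text{with}\ \ c_n>0.
\label{eq:ratio}
\end{gather}

On the last element, $\psi_m$ is proportional to $v$ with $\nu=h^2\lambda_m/4$.
For $m=1,2$, we have $\lambda_m\to(\pi m/X)^2$ as $K\to\infty$.
The function $f=\psi_2/\psi_1$ extends continuously to $[0,X]$, and we choose the signs so that $\psi_1>0$ and $f(0)<0<f(X)$.
Since $[n/2]$ is even, \eqref{eq:ratio} implies that, for large $K$,
\[
 \frac{2f'(X)}{f(X)}=\frac{\psi_2''(X)}{\psi_2'(X)}-\frac{\psi_1''(X)}{\psi_1'(X)}<0.
\]
So $f(x_*)>f(X)$ for some $x_*\in(0,X)$.
For $f(X)<c<f(x_*)$, the function $\psi_2-c\psi_1$ is positive at $x_*$ and negative near both ends.
The stated function on the square has the eigenvalue $\lambda_1+\lambda_2$ and equals $\psi_1(x)\psi_1(y)(f(x)-f(y))$.
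It vanishes on the diagonal and, since $f$ is not monotone, takes both signs on each side of it.

2. (a) We study the top of $\tilde S_n$ near the left end of $\sigma_0$.
Put $\xi=n^2(1+x)/2$, $\tau=n^2/(2\sqrt\nu)$ and $R_n(\xi)=P_n(1-2\xi/n^2)$.
By \eqref{eq:z}, $z_{n-1}(x)$ is proportional to
\[
 y_{n,\tau}(\xi):=\sum\nolimits_{i\geq0}(-\tau^2)^iR_n^{(2i+1)}(\xi).
\]
If $y_{n,\tau}(0)=0$, then $z_{n-1}(\pm1)=0$.
In this case $y_{n,\tau}$ on $[0,n^2]$ represents the restriction of some $s_0^{(l)}$ to the first element, for every $K$.

The Taylor expansion of $P_n$ at $1$ gives
\[
 R_n^{(k)}(0)=\frac{(-1)^kr_{n,k}}{k!},\ \ \ r_{n,k}=\prod\nolimits_{i=1}^k\frac{(n+i)(n+1-i)}{n^2}.
\]
Here $0\leq r_{n,k}\leq2^k$ and $r_{n,k}\to1$ as $n\to\infty$.
By dominated convergence for the double power series, $y_{n,\tau}$ and $y_{n,\tau}'$ converge, uniformly for bounded $\tau$ and $\xi$, to $y_\tau$ and $y_\tau'$, where
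\[
 y_\tau=\sum\nolimits_{i\geq0}(-\tau^2)^iJ^{(2i+1)},\ \ \ J(\xi)=\sum\nolimits_{k\geq0}\frac{(-\xi)^k}{(k!)^2}=J_0(2\sqrt\xi),
\]
and $J_p$ denotes the Bessel function.
We have
\[
 \tau^2y_\tau''+y_\tau=J',\ \ \ y_\tau(0)=-\frac{\sin\tau}{\tau},\ \ \ y_\tau'(0)=\frac{1-\cos\tau}{\tau^2}.
\]
Solving this Cauchy problem, we find
\[
 \tau^2y_\tau(\xi)=-\tau\sin\Bigl(\tau+\frac\xi\tau\Bigr)+G_\tau(\xi),\ \ \
 G_\tau(\xi):=\int\nolimits_0^\xi\cos\frac{\xi-\eta}{\tau}\,J(\eta)\,d\eta.
\]
Thus, for $\tau=\pi j$ with a positive integer $j$, the function $y_\tau$ is proportional to
\[
 Y_j(\xi):=\pi j\sin\frac{\xi}{\pi j}-(-1)^jG_{\pi j}(\xi).
\]
The successive primitives of $J$ vanishing at $0$ are $\sqrt\xi J_1(2\sqrt\xi)$ and $\xi J_2(2\sqrt\xi)=O(\xi^{3/4})$.
Two integrations by parts give, uniformly for $0\leq\xi\leq\pi\tau$,
\begin{gather}
 G_\tau(\xi)=\sqrt\xi J_1(2\sqrt\xi)-\frac{1}{\tau^2}\int\nolimits_0^\xi\cos\frac{\xi-\eta}{\tau}\,\eta J_2(2\sqrt\eta)\,d\eta
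 =\sqrt\xi J_1(2\sqrt\xi)+O(\tau^{-1/4}).
\label{eq:G}
\end{gather}
Recall also that $|J_1|\leq1$, $J_0>-1$ and
\begin{gather}
 \sqrt\xi J_1(2\sqrt\xi)=\pi^{-1/2}\xi^{1/4}\cos\bigl(2\sqrt\xi-3\pi/4\bigr)+O(\xi^{-1/4})\ \ \text{as}\ \ \xi\to\infty.
\label{eq:bessel}
\end{gather}

(b) Put $\xi_j=\pi^2j$.
Let $j\to\infty$ along odd integers such that $\cos(2\sqrt{\xi_j}-3\pi/4)\to1$; this is possible since $\sqrt{j+2}-\sqrt j\to0$.
For large $j$ in this sequence, \eqref{eq:G} and \eqref{eq:bessel} give
\begin{gather}
 Y_{j+1}(\xi_j/2)>0,\ \ \ Y_{j+1}(\xi_j)\leq\pi^2-(1+o(1))\pi^{-1/2}\xi_j^{1/4}<0.
\label{eq:Y1}
\end{gather}
We claim that, in contrast,
\begin{gather}
 Y_j'(0)>0,\ \ \ Y_j>0\ \ \text{on}\ \ (0,\xi_j].
\label{eq:Y2}
\end{gather}
On $[0,\xi_j]$ we have $Y_j\geq\frac2\pi\min\{\xi,\xi_j-\xi\}+G_{\pi j}$.
We split this interval into four parts.
\par (1) On $[0,4]$, we have $Y_j(0)=0$ and $Y_j'\to1+J>0$ uniformly.
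\par (2) On $[4,\xi_j/2]$, by \eqref{eq:G}, $Y_j\geq2\xi/\pi-\sqrt\xi-o(1)\geq8/\pi-2-o(1)>0$.
\par (3) On $[\xi_j/2,\xi_j-\xi_j^{1/3}]$, we have $Y_j\geq\frac2\pi\xi_j^{1/3}-O(\xi_j^{1/4})>0$.
\par (4) On $[\xi_j-\xi_j^{1/3},\xi_j]$, we have $\sqrt\xi=\sqrt{\xi_j}+o(1)$, so $G_{\pi j}>0$ by \eqref{eq:G} and \eqref{eq:bessel}.
\par\noindent This proves \eqref{eq:Y2}.

(c) We fix one $j$ for which \eqref{eq:Y1} and \eqref{eq:Y2} hold.
Since $y_\tau(0)$ changes sign at $\tau=\pi j$ and at $\tau=\pi(j+1)$, for large $n$ the equation $y_{n,\tau}(0)=0$ has roots $\tau_n\to\pi j$ and $\tau_n'\to\pi(j+1)$.
By the $C^1$-convergence, for large $n$ the function $y_{n,\tau_n}$ has no zeros in $(0,\xi_j]$, whereas $y_{n,\tau_n'}$ has a zero there; also $\xi_j<n^2$.
But $\tau_n<\tau_n'$, so the former function corresponds to the greater eigenvalue.
Hence the smallest zero of $\psi_m$ is not a non-increasing function of $m\geq2$.
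None of these choices depends on $K$.

3. The Gauss--Lobatto rule is exact on $\mathcal{P}_{2n-1}$, and its interior nodes are the zeros of $P_n'$.
Therefore a non-zero $v\in\mathcal{P}_8$ with $v(\pm1)=0$ is an eigenfunction on $\sigma_0$ if $v''+\nu v$ vanishes at these nodes.
Put $t=1/\nu$ and solve the equation
\[
 v+tv''=715x^8-1001x^6+385x^4-35x^2=\tfrac{16}{9}\,xP_8'(x).
\]
We get $v(x)=p(x^2)$ with $p(y)=715y^4+b_3y^3+b_2y^2+b_1y+b_0$ and
\[
 b_3=-1001-40040t,\ \ b_2=385-30tb_3,\ \ b_1=-35-12tb_2,\ \ b_0=-2tb_1.
\]
Consequently
\begin{gather*}
 p(1)=D(t):=64-14560t+850080t^2-13693680t^3+28828800t^4,\\
 p'(1)=g(t):=592-64680t+2042040t^2-14414400t^3.
\end{gather*}
We have $D(0)=64$, $D(\frac1{57})=-1.00\ldots$ and $D(\frac1{56})=0.027\ldots$.
So there are eigenvalues $\nu_*\in(56,57)$ and $\nu^*>57$ on $\sigma_0$.

Let $\frac1{57}\leq t\leq\frac1{56}$.
Each $b_i$ is monotone in $t$, whence
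\[
 -1716\leq b_3\leq-1703,\ \ 1281\leq b_2\leq1305,\ \ -315\leq b_1\leq-304,\ \ 10\leq b_0\leq12.
\]
These bounds give $p(0)>0$, $p(\frac14)<-6$ and $p(\frac12)>2$.
Also $g'(t)\leq-64680+72930-13309<0$, so $p'(1)\geq g(\frac1{56})>6$.
Thus, for $\nu=\nu_*$, the polynomial $p$ changes sign in each of the intervals $(0,\frac14)$, $(\frac14,\frac12)$ and $(\frac12,1)$, and $v$ has six simple zeros in $(-1,1)$.

Odd reflections turn $v$ into an eigenfunction on $[0,X]$ with $6K+(K-1)=7K-1$ sign changes.
The copies of the eigenfunction for $\nu^*$ on the separate elements span a $K$-dimensional space on which the scaled Rayleigh quotient equals $\nu^*$.
By the min-max principle, at least $K$ of the $8K-1$ scaled eigenvalues exceed $\nu_*$.
So the number $m$ of the eigenvalue $\nu_*$ is at most $7K-1$.
\end{proof}

Item 1 shows that the simplicity of the eigenvalue cannot be dropped from Courant's bound in Corollary \ref{cor:box}.
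The proof of Item 2 gives no explicit $n_0$.
We leave open the least order at which the interlacing fails, as well as the full list of orders for which the zero count survives the mass lumping.

\end{document}
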